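# Finite-Memory Goodness-of-Fit Testing Against Arbitrary Alternatives

Claude

*Autonomous unpublished manuscript*

## Abstract

[Hellman and Cover, 1970] determined how many memory states it takes to tell a known distribution $q$ from one known alternative, given unlimited samples. For a set of alternatives, no general answer has been available. We give one for every $q$ on $n$ symbols and every set of alternatives, up to an additive $O(n)$ and a factor $O(\log^2 n)$. The number of states is the least entrywise $\ell_1$ norm of a matrix that maps the relative deviation $p/q-1$ of every alternative $p$ outside the open Euclidean unit ball. Weighted sums of squares are therefore nearly optimal among all finite-state tests. For total variation distance we remove both losses and obtain instance-optimal bounds at every confidence level. The proofs treat a tester as an average-reward decision process and bound its local policy gradients.

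## 1 Introduction

A tester with unlimited data is constrained only by what it can remember. Hellman and Cover [6] solved the case of two simple hypotheses. Composite hypotheses have since been treated one problem at a time (see the survey [2]). Even for testing uniformity on $n$ symbols at distance $\varepsilon$, the published bounds are $O(n\log n/\varepsilon)$ and $\Omega(n+1/\varepsilon)$ states [1]. The usual lower-bound method, a fixed prior on the alternatives, runs into trouble here: the Paninski prior can be detected with $O(1/\varepsilon)$ states [1].

In this work we treat all goodness-of-fit problems on a finite alphabet at once. Our starting point is the local deterministic policy gradient of Grosnit, Cai and Wynter [5]. For finite states and continuous actions, they use the Poisson equation to split the derivative of the long-run average reward into one term per agent. A finite-state tester is such a system, with the data distribution as the action. Taking its states, or its input symbols, as the agents shows how its sensitivity is limited by its size.

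We make three contributions: (1) we prove that every $S$-state machine is nearly blind on an ellipsoid around $q$, defined by a matrix of entrywise $\ell_1$ norm $O(S\log^2 n)$; (2) we turn any such ellipsoid back into a tester, which characterizes the memory complexity for arbitrary alternatives; and (3) for total variation distance we determine the memory complexity of each individual $q$ up to constants.

## 2 Background

Fix $n\ge2$ and a distribution $q$ on $[n]$ with $q_1\ge\dots\ge q_n>0$. A *machine* has $S$ states, an initial state $s_0$, a set $A$ of accepting states, and a stochastic matrix $P_x$ for each symbol $x$. On reading $x$ it moves according to $P_x$. Machines are thus time-invariant and may be randomized. On i.i.d. samples from $p$, the state is a Markov chain with matrix $P_p=\sum_xp_xP_x$. Its long-run acceptance rate is

$$J(p)=\lim_{T\to\infty}\frac1T\sum_{t<T}\Pr(s_t\in A).$$

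The machine is a *$\delta$-tester* for a set $\mathcal P$ of alternatives if $J(q)\ge1-\delta$ and $J(p)\le\delta$ for all $p\in\mathcal P$. Let $S^*_\delta(q,\mathcal P)$ be the least number of states of a $\delta$-tester, and let $S^*=S^*_{1/3}$. This is the model of [1]. The letters $c,C$ denote positive universal constants, and $\log$ is to base 2.

For a distribution $p$, let $\sigma(p)_x=p_x/q_x-1$. For a real matrix $M$ with $n$ columns, let $\|M\|_1=\sum_{j,x}|M_{jx}|$. Our complexity measure is

$$\Gamma(q,\mathcal P)=\inf\big\{\|M\|_1:\ \|M\sigma(p)\|_2\ge1\ \text{ for all }p\in\mathcal P\big\}.$$

It resembles the factorization costs of the matrix mechanism in differential privacy [9].

The function $J$ is the average reward of a decision process with reward $\mathbf 1_A$, under the deterministic policy that plays $p$ in every state. For such processes, [5] proved

$$\nabla_{\theta^i}J=\mathbb E_{s\sim d^{\theta}}\big[\nabla_{\theta^i}\mu^i(s)\,\nabla_{a^i}Q_\theta(s,a)\big|_{a=\mu(s)}\big].$$

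The method is to pair the stationary distribution with a solution of the Poisson equation, so that only one transition has to be differentiated. This pairing goes back to Schweitzer [13]. We use it for finite changes of $p$, with solutions chosen to make the local terms small.

## 3 Local Gradients of Finite-Memory Testers

Delete all states that no input can reach. For $\eta\in(0,1)$, the *restarted* machine returns to $s_0$ with probability $\eta$ at each step, and otherwise acts as before. It has a unique stationary distribution $\pi_p$ for every $p$, and it is irreducible when $p$ has full support. Theorems 1 and 2 concern restarted machines. Theorem 3 removes the restart. All proofs are in the Appendix.

**Per-State Setting.** Write $\pi=\pi_q$ and $h=\pi_p/\pi$. The *reversed chain* has transition probabilities $\tilde P(s,s')=\pi(s')P_q(s',s)/\pi(s)$. For a nonempty set $U$ of states, let $E_Uh(s)$ be the expected value of $h$ at the first state of $U$ visited by the reversed chain from $s$, time zero included. For $u\notin U$, let $\rho(u,U)\ge1$ be the expected number of distinct states that the reversed chain from $u$ visits before entering $U$.

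**Theorem 1 (Local Gradient Theorem, Per State).** *For every nonempty $U$ and $u\notin U$ there are numbers $k(s,x)$, independent of $p$, such that for every distribution $p$,*

$$h(u)-E_Uh(u)=\sum_{s,x}k(s,x)\,\sigma(p)_x\,h(s),\qquad\text{and}\qquad\sum_{s,x}|k(s,x)|\le3\rho(u,U).$$

Each state is charged once, however often it is visited. The bound therefore does not involve the mixing time.

**Per-Symbol Setting.** Let $p$ have full support. Let $p^{x,t}$ be obtained by multiplying $p_x$ by $1+t$ and renormalizing.

**Theorem 2 (Local Gradient Theorem, Per Symbol).** *There are numbers $\tau_x(p)\ge0$ with $\sum_x\tau_x(p)\le2(S-1)$ such that, for every symbol $x$ and nonempty set $B$ of states, the function $y(t)=\pi_{p^{x,t}}(B)/\pi_p(B)$ satisfies*

$$|y'(0)|\le\tau_x(p),\qquad|y''(0)|\le2\tau_x(p)^2.$$

The bound on the sum follows from Tetali's extension of Foster's theorem to nonreversible chains [14]. We include a short proof.

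**Limit Theorem.** As in [5], we pass to a limit in which the added noise vanishes. Restarts were also used in [1]. Let $J_\eta$ be the acceptance rate of the restarted machine, and let $\mathcal C=\{p:p\ge q/3\}$.

**Theorem 3 (Limit of the Restarted Machine).** *As $\eta\downarrow0$, $J_\eta(p)\to J(p)$ for every $p$. The convergence is uniform on $\mathcal C$.*

## 4 Algorithm

The tester takes functions $f_1,\dots,f_m:[n]\to[0,1]$ with $\mathbb E_qf_j>0$, positive integers $\ell_1,\dots,\ell_m$, and $\delta\in(0,1)$. It compares two independent runs of a counter. Their agreement is a fair coin under $q$, and any change in the mean of $f_j$ biases that coin in the same direction. Many weak signals can therefore be accumulated along one random walk.

**Algorithm 1: Sum-of-squares tester**

Start at node $m+1$ and repeat the following.

- At node $j\in\{1,\dots,m\}$, run this counter twice:
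  - Start at $0$ and stop on reaching $\pm\ell_j$.
  - On sample $X$, add $1$ with probability $f_j(X)/2$, subtract $1$ with probability $\mathbb E_qf_j/2$, and otherwise stay.

  If the two runs end with the same sign, go to node $j+1$. Otherwise go to node $j-1$.
- At node $0$, go to ACCEPT with probability $1/(m+2)$, and otherwise to node $1$.
- At node $m+1$, go to REJECT with probability $\delta/(2m+2+\delta)$, and otherwise to node $m$.

ACCEPT and REJECT are absorbing, and ACCEPT is the only accepting state.

**Theorem 4.** *Algorithm 1 has at most $4+6\sum_j\ell_j$ states, and $J(q)\ge1-\delta$. With $z_j=\mathbb E_pf_j/\mathbb E_qf_j$,*

$$J(p)\le\frac2\delta\prod_{j=1}^m\frac1{\cosh(\ell_j\ln z_j)},$$

*where the right side is $0$ if some $z_j=0$. Under $q$, the expected number of samples before absorption is $O(m\sum_j\ell_j^2/\mathbb E_qf_j)$.*

## 5 Memory Complexity

We first treat arbitrary alternatives using Theorem 1, and then total variation distance using Theorem 2.

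**Arbitrary Alternatives.** The main step is the following structure theorem.

**Theorem 5 (Blind Ellipsoid).** *For every $S$-state machine and every $q$ there is a matrix $M$ with $\|M\|_1\le CS\log^2n$ such that every distribution $p$ with $\|M\sigma(p)\|_2<1$ satisfies*

$$\tfrac9{11}J(q)\le J(p)\le\tfrac{11}9J(q).$$

The proof expands $h$ over a random nested family of sets of states. In this basis, the stationarity equation becomes a linear system whose coefficients have small total $\ell_1$ norm. Random elimination orders are familiar from Laplacian solvers [7], and vertex elimination has been used to bound the $\ell_1$ length of electrical flows [12].

**Theorem 6 (Characterization).** *For every $q$ and every set $\mathcal P$ of alternatives,*

$$\frac{c\,\Gamma(q,\mathcal P)}{\log^2n}\ \le\ S^*(q,\mathcal P)\ \le\ C\big(n+\Gamma(q,\mathcal P)\big).$$

*Suppose also that $\mathcal P$ contains every $p$ with $p_x=q_x/2$ for at least half of the symbols. Then $S^*>n/2$, so $S^*$ is within a factor $O(\log^2n)$ of $n+\Gamma$.*

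The additive $n$ cannot be dropped. For uniform $q$ and total variation distance at least $1/4$, the matrix $(2/\sqrt n)I$ gives $\Gamma\le2\sqrt n$, whereas $S^*>n/2$.

Theorem 6 also limits what a tester can gain by running very slowly.

**Corollary 1.** *If $\mathcal P$ has a $1/3$-tester with $S$ states, then it has one with at most $S'=C(n+S\log^2n)$ states that, under $q$, is absorbed after $O(S'^3/q_n)$ samples in expectation.*

Next, let $\|\cdot\|_*$ be any norm on $V=\{v\in\mathbb R^n:\sum_xv_x=0\}$, such as a Wasserstein or Kolmogorov norm. Define

$$\kappa=\inf\big\{\|M\|_1:\ \|M(v/q)\|_2\ge\|v\|_*\ \text{ for all }v\in V\big\}.$$

**Corollary 2.** *Let $\varepsilon>0$ be small enough that $\|v\|_*\le\varepsilon$ implies $|v_x|\le q_x$ for all $x$. For $\mathcal P=\{p:\|p-q\|_*\ge\varepsilon\}$,*

$$\frac{c\,\kappa}{\varepsilon\log^2n}\le S^*(q,\mathcal P)\le\frac{C\kappa}{\varepsilon}.$$

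*For the $\ell_r$ norm with $1\le r\le2$, we have $\kappa=\Theta\big(\|(q_2,\dots,q_n)\|_{2r/(r+2)}\big)$.*

**Total Variation Distance.** Let $\mathcal P_\varepsilon=\{p:d_{\rm TV}(p,q)\ge\varepsilon\}$, $\bar q=1-q_1$ and $\Lambda=\ln(1/\delta)$. For $\gamma>0$ define

$$n_\gamma=\min\Big\{k\ge1:\sum_{x>k}q_x\le\gamma\Big\},\qquad W_\gamma=\Big(\sum_{x=2}^{n_\gamma}q_x^{2/3}\Big)^{3/2},\qquad\Psi(\gamma)=n_\gamma+\frac{W_\gamma\sqrt\Lambda+\bar q\Lambda}{\varepsilon}.$$

**Theorem 7 (Instance-Optimal Identity Testing).** *For every $q$, every $0<\delta\le1/3$ and every $0<\varepsilon\le\bar q/24$,*

$$c\,\Psi(24\varepsilon)\le S^*_\delta(q,\mathcal P_\varepsilon)\le C\,\Psi(\varepsilon/4).$$

*Remark.* The truncated $2/3$-norm, with a similar constant slack in the truncation level, governs the instance-optimal sample complexity of Valiant and Valiant [15]. There it is divided by $\varepsilon^2$, and here by $\varepsilon$. At constant $\delta$, Theorem 7 gives $\Theta(1/\varepsilon)$ states for $q_x\propto2^{-x}$, whatever $n$ is. For uniform $q$ it gives $\Theta(n+\sqrt n/\varepsilon)$, strictly between the two bounds of [1].

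## 6 Conclusion

We have reduced the memory complexity of goodness-of-fit testing to a matrix problem that involves no Markov chain. The closest earlier results are [6], for one alternative, and [1], for uniformity. Leighton and Rivest [8] bounded the sensitivity of stationary distributions in order to study estimation of a coin's bias. The streaming bounds of [3, 4] trade samples against bits and allow time-varying updates. In [11], an adversary chooses the distribution afresh for each sample.

Several questions remain. We do not know the best power of $\log n$ in Theorem 6, and that theorem does not characterize problems solvable with far fewer than $n$ states. Our testers are randomized, whereas the upper bound of [1] is deterministic. For a composite null, Theorem 5 gives a lower bound at each null distribution, but we have no general matching tester.

## 7 Appendix

### Standard facts

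We use the following facts about a connected network with conductances $c_{ss'}$ and effective resistance $R$ (see [10]).

- **Foster's theorem.** On $S$ vertices, $\sum_{\{s,s'\}}c_{ss'}R(s,s')=S-1$.
- **Dirichlet's principle.** For every function $g$, $(g(a)-g(b))^2\le R(a,b)\sum_{\{s,s'\}}c_{ss'}(g(s)-g(s'))^2$.
- **Hitting probabilities.** On a path, the walk from $s$ reaches the left end first with probability $R(s,\text{right})/R(\text{left},\text{right})$.
- **Visit counts.** Before hitting a set $U$, the walk visits $s$ at most $R(s,U)\sum_{s'}c_{ss'}$ times in expectation.

The function $\ln\cosh$ is convex and vanishes at $0$. It satisfies

$$\ln\cosh t\ge\tfrac13\min(t^2,t)\qquad(t\ge0).\tag{1}$$

### Proof of Theorem 1

Write $P=P_q$ and $\sigma=\sigma(p)$. We have $P_p-I=P-I+\sum_xq_x\sigma_x(P_x-I)$ and $\pi_p(P_p-I)=0$. Hence, for every function $g$,

$$\sum_s\pi(s)h(s)(g-Pg)(s)=\sum_{s,x}k(s,x)\sigma_xh(s),\qquad k(s,x)=\pi(s)q_x(P_xg-g)(s).\tag{2}$$

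Let $T_U$ and $T_s$ denote hitting times, counting time zero. Let $G(s,s')$ be the expected number of visits to $s'$ before $T_U$, for the chain $P$ started at $s$. Define $\tilde G$ likewise for the reversed chain. Reversing paths gives $\pi(s)G(s,s')=\pi(s')\tilde G(s',s)$.

Choose $g=G(\cdot,u)/\pi(u)$, so that $\pi(s)g(s)=\tilde G(u,s)$. Outside $U$, it solves the Poisson equation $g-Pg=\mathbf 1_u/\pi(u)$. For $v\in U$, we have $g(v)=0$ and

$$\pi(v)Pg(v)=\sum_s\tilde G(u,s)\tilde P(s,v)=\widetilde{\Pr}_u(\text{the chain enters }U\text{ at }v).\tag{3}$$

So the left side of (2) is $h(u)-E_Uh(u)$.

It remains to bound the coefficients. For each $s$,

$$\sum_x|k(s,x)|\le\pi(s)\sum_{s'}P(s,s')\,|g(s)-g(s')|.$$

By (3), the states of $U$ contribute at most $1$ in total. Now let $s\notin U$. The strong Markov property gives $g(s')\ge\Pr_{s'}(T_s<T_U)\,g(s)$. Also $\sum_{s'}P(s,s')\Pr_{s'}(T_U<T_s)=1/G(s,s)$, and $G(s,s)=\tilde G(s,s)$. Therefore

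$$\pi(s)\sum_{s'}P(s,s')\,(g(s)-g(s'))_+\le\frac{\tilde G(u,s)}{\tilde G(s,s)}=\widetilde{\Pr}_u(T_s<T_U).$$

Since $(g-Pg)(s)\ge0$, the corresponding sum of negative parts is no larger. Summing over $s$ gives $\sum_{s,x}|k(s,x)|\le1+2\rho(u,U)\le3\rho(u,U)$. ∎

### Proof of Theorem 2

In this proof $P=P_p$ and $\pi=\pi_p$. Let $H(s,z)$ be the expected hitting time of $z$ from $s$. By Kac's return-time formula,

$$(I-P)H(\cdot,z)=\mathbf 1-\mathbf 1_z/\pi(z).\tag{4}$$

Put $\mathrm{Com}(s,s')=H(s,s')+H(s',s)$, and define

$$\tau_x=p_x\sum_{s,s'}\pi(s)P_x(s,s')\,\mathrm{Com}(s,s').$$

*The derivatives.* The distribution $\pi_t=\pi_{p^{x,t}}$ satisfies $\pi_t(I-P)=t\,p_x\pi_t(P_x-I)$. Apply both sides to $H(\cdot,z)$ and use (4). With $h_t=\pi_t/\pi$, this gives $h_t=\mathbf 1+t\,\mathcal Th_t$, where

$$(\mathcal Tf)(z)=p_x\sum_{s,s'}\pi(s)P_x(s,s')\big(H(s,z)-H(s',z)\big)f(s).$$

The triangle inequality for hitting times gives $|H(s,z)-H(s',z)|\le\mathrm{Com}(s,s')$. Hence $\|\mathcal T\|_{\infty\to\infty}\le\tau_x$, and $h_t=\sum_{j\ge0}t^j\mathcal T^j\mathbf 1$ for small $t$. Since $y(t)$ is a fixed weighted average of the entries of $h_t$, both derivative bounds follow.

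*The sum.* The matrix $L=\mathrm{diag}(\pi)(I-P)$ has zero row and column sums. Its symmetric part is the Laplacian of the connected network with

$$c_{ss'}=\tfrac12\big(\pi(s)P(s,s')+\pi(s')P(s',s)\big).$$

For $a\ne b$, let $g=H(\cdot,b)-H(\cdot,a)$. By (4), $Lg=\mathbf 1_a-\mathbf 1_b$, so $g^\top Lg=g(a)-g(b)=\mathrm{Com}(a,b)$. Dirichlet's principle now gives $\mathrm{Com}(a,b)\le R(a,b)$. By Foster's theorem,

$$\sum_x\tau_x=2\sum_{\{s,s'\}}c_{ss'}\mathrm{Com}(s,s')\le2(S-1).\qquad∎$$

### Proof of Theorem 3

In terms of the original matrix $P_p$, the stationary distribution of the restarted machine is $\eta\sum_{t\ge0}(1-\eta)^tP_p^t(s_0,\cdot)$. Cesàro convergence implies Abel convergence, so $J_\eta(p)\to J(p)$.

We may assume $A\neq\emptyset$. On full-support distributions, $J_\eta$ is positive and smooth. For $p,p'\in\mathcal C$, integrate Theorem 2 along the path proportional to $p_x^{1-\theta}(p'_x)^\theta$, $0\le\theta\le1$. This gives

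$$|\ln J_\eta(p)-\ln J_\eta(p')|\le2S\max_x|\ln(p_x/p'_x)|.$$

Since $J_\eta\le1$, the family $(J_\eta)$ is equicontinuous on the compact set $\mathcal C$. Pointwise convergence is therefore uniform there. ∎

### Proof of Theorem 4

Node $j$ needs $2\ell_j-1$ states for its first run. It needs twice as many for its second run, which remembers the first sign. There are four further states.

Each counter moves up and down with odds $z_j:1$, so it ends at $+\ell_j$ with probability $z_j^{\ell_j}/(1+z_j^{\ell_j})$. The odds of agreement against disagreement are therefore

$$\theta_j=\frac{1+z_j^{2\ell_j}}{2z_j^{\ell_j}}=\cosh(\ell_j\ln z_j).$$

If some $z_j=0$, the walk never moves left from node $j$, and $J(p)=0$. Otherwise the nodes follow the network walk on the path ACCEPT, $0,\dots,m+1$, REJECT, with these resistances:

- $m+1$ on the edge at ACCEPT;
- $\prod_{i\le j}\theta_i^{-1}$ on the edge $(j,j+1)$, for $0\le j\le m$;
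- $(2(m+1)/\delta)\prod_{i\le m}\theta_i^{-1}$ on the edge at REJECT.

The acceptance probability is the last resistance divided by the total. Under $q$, all $\theta_i=1$, and it equals $1/(1+\delta)\ge1-\delta$. In general it is at most the last resistance divided by the first, which is the stated bound.

Under $q$, each node has total conductance at most $2$ and resistance at most $2(m+1)$ to ACCEPT. It is therefore visited at most $4(m+1)$ times in expectation. A visit to node $j\in[m]$ takes $2\ell_j^2/\mathbb E_qf_j$ samples in expectation. ∎

### Proof of Theorem 5

The case $S=1$ is trivial. We work with a restarted machine until the last step.

*Step 1: levels.* Order the states as $u_1,\dots,u_S$, and let $U_i$ consist of the first $\min(2^i,S)$ of them. The states of $U_{i+1}\setminus U_i$ form *level* $i\ge0$. For $u$ in level $i$, let $k_u$ be the coefficients of Theorem 1 for the pair $(u,U_i)$. Put $\mu_u=\sum_{s,x}|k_u(s,x)|$.

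Let $i_0=\lceil2\log n\rceil$ and $D=i_0+7$. Call level $i$ *coarse* if $i<i_0$, and *fine* otherwise. Give it the weight $\omega_i=2^{(i-i_0)_+/4}$, so that $\sum_{i\ge0}\omega_i^{-1}\le D$. Write $\omega_u$ for the weight of the level of $u$.

*Step 2: a good order.* Choose the order uniformly at random. Fix a position in level $i$, and condition on the state $u$ at that position. Then $U_i$ is a uniform $2^i$-subset of the other $S-1$ states.

Run the reversed chain from $u$, independently of the order, and list the other states by time of first visit. By irreducibility, all of them appear. The number $N$ of distinct states visited before $U_i$ equals the position of the first member of $U_i$ in this list. Hence

$$\Pr(N>j)\le\big(1-2^i/(S-1)\big)^j.$$

This gives $\mathbb EN\le S2^{-i}$ and $\mathbb EN^2\le2S^24^{-i}$. By Theorem 1 and Jensen's inequality, $\mathbb E\mu_u\le3S2^{-i}$ and $\mathbb E\mu_u^2\le18S^24^{-i}$. Level $i$ has at most $2^i$ states, so

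$$\mathbb E\sum_{u\text{ coarse}}\mu_u\le3Si_0,\qquad\mathbb E\sum_{u\text{ fine}}\omega_u^2\mu_u^2\le18S^22^{-i_0}\sum_{j\ge0}2^{-j/2}\le\frac{62S^2}{n^2}.$$

By Markov's inequality, some order satisfies both

$$\sum_{u\text{ coarse}}\mu_u\le9Si_0\qquad\text{and}\qquad\sum_{u\text{ fine}}\omega_u^2\mu_u^2\le\frac{186S^2}{n^2}.\tag{5}$$

Fix such an order. It does not depend on $p$.

*Step 3: a linear system.* For $v$ in level $i$, define

$$d_v=\omega_v\big(h(v)-E_{U_i}h(v)\big),\qquad\phi(s,v)=\omega_v^{-1}\,\widetilde{\Pr}_s(\text{the chain enters }U_{i+1}\text{ at }v).$$

The strong Markov property gives $E_{U_{i+1}}E_{U_i}=E_{U_i}$. Hence

$$E_{U_{i+1}}h-E_{U_i}h=E_{U_{i+1}}(h-E_{U_i}h),$$

and $h-E_{U_i}h$ vanishes on $U_i$. Also $E_{U_0}h\equiv h(u_1)$, while $E_{U_i}h=h$ for large $i$. Telescoping gives

$$h(s)=h(u_1)+\sum_{v\ne u_1}\phi(s,v)d_v.\tag{6}$$

The entrance probabilities within one level sum to at most $1$, and $0\le\phi\le1$. Therefore

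$$\sum_v\phi(s,v)^2\le\sum_v\phi(s,v)\le D.\tag{7}$$

Substitute (6) into Theorem 1, and write $\sigma=\sigma(p)$. We obtain

$$d=h(u_1)\,b+Kd,\tag{8}$$

where the entries of $b$ and $K$ are the following linear forms in $\sigma$:

$$b_u=\omega_u\sum_{s,x}k_u(s,x)\sigma_x,\qquad K_{uv}=\omega_u\sum_{s,x}k_u(s,x)\phi(s,v)\sigma_x.$$

*Step 4: the matrix.* Let the rows of $M$ be the coefficient vectors of these linear forms:

- $20\sqrt D\,b_u$, for each coarse $u$;
- $2K_{uv}$, for each coarse $u$ and each $v\neq u_1$;
- $275\sqrt D\,(S/n)\,\sigma_x$, for each symbol $x$.

Coarse states have $\omega_u=1$, so (5) and (7) give

$$\|M\|_1\le(20\sqrt D+2D)\cdot9Si_0+275\sqrt D\,S\le CS\log^2n.$$

For fine $u$, we have $|b_u|\le\omega_u\mu_u\|\sigma\|_2$. By (7) and the triangle inequality, we also have $\|K_{u\cdot}\|_2\le\sqrt D\,\omega_u\mu_u\|\sigma\|_2$. By (5), the fine states thus contribute at most

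$$404D\cdot186\,(S/n)^2\|\sigma\|_2^2\le275^2D\,(S/n)^2\|\sigma\|_2^2$$

to the quantity $400D\|b\|_2^2+4\|K\|_F^2$. Consequently,

$$400D\|b\|_2^2+4\|K\|_F^2\le\|M\sigma\|_2^2.$$

*Step 5: blindness.* Suppose $\|M\sigma\|_2\le1$. Then $\|K\|_F\le1/2$ and $\|b\|_2\le1/(20\sqrt D)$, so (8) gives $\|d\|_2\le h(u_1)/(10\sqrt D)$. By (6), (7) and Cauchy–Schwarz,

$$|h(s)-h(u_1)|\le h(u_1)/10\qquad\text{for all }s.$$

Since $\sum_s\pi(s)h(s)=1$, every $h(s)$ lies in $[9/11,11/9]$. Summing over $A$ proves the claim for $J_\eta$.

*Step 6: removing the restart.* The resulting matrices $M_\eta$ are bounded and have at most $S^2+n$ rows. Pad them with zero rows, and take a limit $M$ along a sequence $\eta\downarrow0$. If $\|M\sigma(p)\|_2<1$, then eventually $\|M_\eta\sigma(p)\|_2<1$ along this sequence. The pointwise convergence in Theorem 3 finishes the proof. ∎

### Proof of Theorem 6

We first record the dimension argument of [1] in the form that we need.

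**Lemma 1.** *For every $S$-state machine there is a distribution $v$, supported on at most $S$ symbols, with $J((q+v)/2)=J(q)$.*

*Proof.* For the restarted machine, consider the polytope of distributions $v$ with $\pi_qP_v=\pi_q$. It contains $q$. Apart from nonnegativity, it is defined by at most $S$ independent linear equations. So it has a vertex $v_\eta$ supported on at most $S$ symbols.

By linearity, $(q+v_\eta)/2$ has stationary distribution $\pi_q$, and it lies in $\mathcal C$. Let $v$ be a limit point of $v_\eta$ as $\eta\downarrow0$. Its support also has size at most $S$. By Theorem 3, the continuous functions $J_\eta$ converge uniformly on $\mathcal C$, which gives the claim. ∎

*Lower bounds.* Take a $1/3$-tester with $S$ states and its matrix $M$ from Theorem 5. If $\|M\sigma(p)\|_2<1$, then $J(p)\ge\frac9{11}\cdot\frac23>\frac13$, so $p\notin\mathcal P$. Thus $\Gamma\le CS\log^2n$.

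If $S\le n/2$, Lemma 1 gives a distribution $p$ with $J(p)=J(q)$ and with $p_x=q_x/2$ on at least half of the symbols. This proves the last assertion of the theorem.

*Upper bound.* Assume $\Gamma<\infty$ and $\mathcal P\neq\emptyset$. Take a feasible $M$ with $\|M\|_1\le\Gamma+1$.

Replace each row by two rows, namely $\sqrt2$ times its positive part and $\sqrt2$ times its negative part. This preserves feasibility and makes $M$ nonnegative, with $G:=\|M\|_1\le\sqrt2(\Gamma+1)$.

At most $G$ rows have sum at least $1$. Every other row satisfies $(\sum_xM_{jx}\sigma_x)^2\le\sum_xM_{jx}\sigma_x^2$, by Cauchy–Schwarz. We may therefore replace all these other rows by one diagonal matrix with entries $\sqrt{e_x}$, where $e_x$ is their sum in column $x$. Its cost is $\sum_x\sqrt{e_x}\le\sqrt{nG}$.

We now have a feasible nonnegative matrix with $O(n+\Gamma)$ nonzero rows and cost $O(n+\Gamma)$. Write row $j$ as $w_ja_j$, where $w_j>0$ and $a_j$ is a probability vector. Run Algorithm 1 with $\delta=1/3$ and

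$$f_j(x)=q_na_j(x)/q_x,\qquad\ell_j=\lceil18\max(1,w_j)\rceil.$$

It has $O(n+\Gamma)$ states. Moreover, $\mathbb E_qf_j=q_n$ and $z_j-1=\langle a_j,\sigma(p)\rangle$.

For $p\in\mathcal P$, the numbers $y_j=\min(1,w_j|z_j-1|)$ satisfy $\sum_jy_j^2\ge1$. Since $|\ln z|\ge\frac12\min(1,|z-1|)$, we have $\ell_j|\ln z_j|\ge9y_j$. Convexity and (1) give

$$\sum_j\ln\cosh(\ell_j\ln z_j)\ge9\sum_j\ln\cosh y_j\ge3.$$

By Theorem 4, $J(p)\le6e^{-3}<1/3$. ∎

### Proof of Corollaries 1 and 2

For Corollary 1, Theorem 6 gives $\Gamma\le CS\log^2n$. Apply the sample bound of Theorem 4 to the tester just constructed, for which $\mathbb E_qf_j=q_n$.

For Corollary 2, $q+v$ is a distribution whenever $\|v\|_*=\varepsilon$. By homogeneity, $\Gamma=\kappa/\varepsilon$.

For even $x$, let $v^x=q_x(\mathbf 1_x-\mathbf 1_{x-1})$. Then $q+v^x$ is a distribution, and the hypothesis on $\varepsilon$ forces $\|v^x\|_*\ge\varepsilon$. Let $\nu_x$ be the total $\ell_1$ norm of columns $x-1$ and $x$ of a matrix $M$. Then $\|M(v^x/q)\|_2\le\nu_x$. Every matrix feasible for $\Gamma$ therefore has $\nu_x\ge1$, and so $\Gamma\ge\lfloor n/2\rfloor$. Theorem 6 now gives the stated bounds.

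For the $\ell_r$ norm, put $\theta=2r/(r+2)\in[2/3,1]$ and $\Sigma=\sum_{x\ge2}q_x^\theta$.

*Upper bound on $\kappa$.* Hölder's inequality gives

$$\|(v_x)_{x\ge2}\|_r\le\Sigma^{1/\theta-1}\|(q_x^\theta v_x/q_x)_{x\ge2}\|_2.$$

The corresponding diagonal matrix costs $\Sigma^{1/\theta}$. One further row, of cost $\bar q\le\Sigma^{1/\theta}$, computes $v_1=-\sum_{x\ge2}v_x$. Hence $\kappa\le2\sqrt2\,\Sigma^{1/\theta}$.

*Lower bound on $\kappa$.* Let $M$ be feasible for $\kappa$, so that each $\nu_x>0$. Apply feasibility to $v=\sum_{x\text{ even}}\pm\nu_x^{-1/2}v^x$, and average the squared inequality over independent signs. With indices ranging over even $x$, this gives $\|(q_x\nu_x^{-1/2})\|_r^2\le\sum_x\nu_x$. Since $1/\theta=1/r+1/2$, Hölder's inequality yields

$$(\Sigma/2)^{1/\theta}\le\|(q_x)_{x\text{ even}}\|_\theta\le\sum_{x\text{ even}}\nu_x\le\|M\|_1.\qquad∎$$

### Proof of Theorem 7

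*Upper bound.* Let $k=n_{\varepsilon/4}\ge2$, $\Sigma=\sum_{x=2}^kq_x^{2/3}$ and $\Lambda'=\ln(2/\delta^2)\in[1,3\Lambda]$. Run Algorithm 1 with the indicator of $B=\{2,\dots,n\}$ and the indicators of the symbols $2,\dots,k$. Use the lengths

$$\ell_B=\Big\lceil\frac{24\Lambda'\bar q}\varepsilon\Big\rceil,\qquad\ell_x=\Big\lceil\frac{7\sqrt{\Sigma\Lambda'}\,q_x^{2/3}+12\Lambda'q_x}\varepsilon\Big\rceil.$$

The number of states is $O(\Psi(\varepsilon/4))$. By Theorem 4, it suffices to show that $\sum_j\ln\cosh(\ell_j\ln z_j)\ge\Lambda'$ for every $p\in\mathcal P_\varepsilon$.

If $q_1-p_1\ge\varepsilon/4$, then $\ln z_B\ge\varepsilon/(8\bar q)$, and (1) gives the claim. Otherwise $\sum_{x=2}^k(q_x-p_x)_+\ge\varepsilon/2$. The numbers $u_x=|\ln(p_x/q_x)|$, which we may assume finite, then satisfy $\sum_{x=2}^kq_xu_x\ge\varepsilon/2$. One of two cases holds.

- The symbols with $\ell_xu_x>1$ contribute at least $\varepsilon/4$ to this sum. Over these symbols, $\sum\ell_xu_x\ge3\Lambda'$.
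- The symbols with $\ell_xu_x\le1$ contribute at least $\varepsilon/4$. Since $\sum_x(q_x/\ell_x)^2\le\varepsilon^2/(49\Lambda')$, Cauchy–Schwarz gives $\sum\ell_x^2u_x^2\ge49\Lambda'/16\ge3\Lambda'$ over these symbols.

In either case, (1) gives the claim.

*Lower bound: the support term.* Take a $\delta$-tester with $S$ states. The distribution $(q+v)/2$ of Lemma 1 is not in $\mathcal P_\varepsilon$, and its distance from $q$ is at least $\frac12\sum_{x>S}q_x$. Hence $S\ge n_{2\varepsilon}\ge n_{24\varepsilon}$.

*Lower bound: setup for the other terms.* Let $t_x\in[-1/2,1/2]$ for even $x$, and $t_x=0$ for odd $x$. Put $p(t)_x=q_x(1+t_x)/Z$, where the normalizer $Z$ lies in $[1/2,3/2]$. Then $p(t)\in\mathcal C$.

For even $x$, the symbols $x-1$ and $x$ together contribute at least

$$q_x\big(|1/Z-1|+|(1+t_x)/Z-1|\big)\ge\tfrac23q_x|t_x|$$

to $\|p(t)-q\|_1$. In what follows, sums run over even $x$ unless indicated otherwise. We have

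$$d_{\rm TV}(p(t),q)\ge\tfrac13\sum_xq_x|t_x|,\qquad\sum_xq_x\ge\bar q/2.\tag{9}$$

Define

$$F(t)=\ln\frac{1-J_\eta(p(t))}{J_\eta(p(t))}.$$

Since $\delta\le1/3$, we have $2\ln((1-\delta)/\delta)>\Lambda$. By Theorem 3, we can therefore fix $\eta$ so small that

$$F(t)-F(0)\ge\Lambda\qquad\text{whenever }p(t)\in\mathcal P_\varepsilon.\tag{10}$$

Apply Theorem 2 to $A$ and to its complement, both of which are nonempty. With $\tau_x=\tau_x(p(t))$, it gives

$$|\partial_xF|\le\frac{2\tau_x}{1+t_x}\le4\tau_x,\qquad\partial_x^2F\le\frac{5\tau_x^2}{(1+t_x)^2}\le20\tau_x^2,\qquad\sum_x\tau_x\le2S.\tag{11}$$

*The first-order term.* Take $t_x=6\varepsilon/\bar q$ for all even $x$. By (9), $p(t)\in\mathcal P_\varepsilon$. Integrating (11) along the segment from $0$ to $t$ and using (10) gives $\Lambda\le48S\varepsilon/\bar q$.

*The second-order term.* We may assume $W_{24\varepsilon}>0$. Choose $\alpha>0$ so that the radii $r_x=\min(1/2,\alpha q_x^{-1/3})$ satisfy $\sum_xq_xr_x=6\varepsilon$. This is possible by (9), since $\varepsilon\le\bar q/24$.

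Set $\lambda_x=2Sq_xr_x/(3\varepsilon)$. Let $t^*$ minimize

$$F(t)-10\sum_x\lambda_x^2t_x^2$$

over the box $|t_x|\le r_x$.

If $|t_x^*|<r_x$, then minimality gives $\partial_x^2F(t^*)\ge20\lambda_x^2$, and (11) gives $\tau_x\ge\lambda_x$. Such coordinates therefore account for at most $3\varepsilon$ of the sum $\sum_xq_xr_x$. The other coordinates give $\sum_xq_x|t_x^*|\ge3\varepsilon$, so $p(t^*)\in\mathcal P_\varepsilon$ by (9).

Now compare $t^*$ with $0$, and use (10) and $q_xr_x^3\le\alpha^3$:

$$\Lambda\le10\sum_x\lambda_x^2r_x^2=\frac{40S^2}{9\varepsilon^2}\sum_xq_x^2r_x^4\le\frac{27S^2\alpha^3}\varepsilon.\tag{12}$$

It remains to bound $\alpha$. Suppose $r_x=1/2$ for some even $x$. Then the same holds for all larger even symbols, so the even symbols from $x$ onward have mass at most $12\varepsilon$. All symbols from $x$ onward thus have mass at most $24\varepsilon$, which means $x>n_{24\varepsilon}$.

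Hence $r_x=\alpha q_x^{-1/3}$ for every even $x\le n_{24\varepsilon}$, and so $6\varepsilon\ge\frac12\alpha W_{24\varepsilon}^{2/3}$. Substituting into (12) gives

$$S\ge\frac{W_{24\varepsilon}\sqrt\Lambda}{216\,\varepsilon}.$$

The three lower bounds together give $S\ge c\,\Psi(24\varepsilon)$. ∎
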